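# Dwell-Time Spectra of Initial-State Opacity for Incrementally Stable Switched Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how approximate initial-state opacity can depend on the dwell time $k$ in a network of $N$ discrete-time switched systems. The subsystems have bounded state sets and incrementally input-to-state stable modes, and they satisfy a small-gain condition. With a single switching signal, the opacity level converges as $k$ grows, at an explicit rate. When $N\ge2$ subsystems switch independently, the sets of dwell times that a gap in the opacity level can separate from their complements are exactly the sets in $\mathrm{NSPACE}(k^{N-1})$. Each such set is realized by a cascade of contractive switched affine subsystems with linear outputs. For two such subsystems, with unrestricted dimension and number of modes, it is undecidable whether some dwell time, every dwell time, or every sufficiently large dwell time yields opacity. We also give a sufficient condition, checked at one dwell time with a margin, that bounds the opacity level at all larger dwell times.

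## I. Introduction

The sensor readings of a cyber-physical system can disclose facts that its operator wishes to conceal. Initial-state opacity requires that the observations never prove that the system started in a secret state. Its approximate version [2] accounts for an intruder with limited measurement precision.

Opacity of switched linear systems was studied in [3]. Liu, Swikir and Zamani [1] treated networks of nonlinear switched systems. They fix a dwell time large enough for incremental stability, construct a finite abstraction of each subsystem, and verify opacity on the network of abstractions. As in [4], each abstraction contains a dwell-time counter, so the verdict concerns that one dwell time. For stability, one dwell time is enough: stable linear modes give a stable system under sufficiently slow switching [5], and slower switching preserves the guarantee. For opacity, slower switching removes both secret runs and the non-secret runs that conceal them. It is therefore natural to ask whether the verdict eventually settles, and whether a suitable dwell time can be computed.

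Lower bounds are known for more expressive models. Opacity is EXPSPACE-complete for modular automata with an unbounded number of modules [6]. For timed automata it is undecidable in dense time [7] and EXPSPACE-complete in discrete time [8], and parametric variants are undecidable with four clocks and four parameters [9]. Parametric reachability is decidable with two parametric clocks and one parameter [10], and undecidable with a third clock [11] or a second parameter [12]. These models provide a transition graph and, in the timed case, upper bounds on clocks. In the networks of [1], any mode may follow any other, the only parameter is a lower bound, and the state forgets its past.

In this paper, we answer both questions under the stability hypotheses of [1] with bounded state sets.

- With one switching signal, the opacity level converges (Theorem 7). For any $N$, one test with a timing margin bounds the level at all larger dwell times (Theorem 8).
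- For $N\ge2$, the sets of dwell times separated by a gap in the level are exactly those in $\mathrm{NSPACE}(k^{N-1})$ (Theorem 17). The upper bound is a verification procedure whose space exponent is optimal.
- For cascades of two contractive affine subsystems, the existence of an opaque dwell time is undecidable. For one fixed such cascade, verification with $k$ given in binary is EXPSPACE-complete (Corollary 18).

The proofs use several known ideas: guessing an error in an encoded computation [13], storing integers as clock phases [14], making lossy counters exact through a conserved budget [15], and pruning subset constructions by domination [16]. The new work is to implement them through dwell-time constraints alone, and to obtain matching bounds.

## II. Notation and Preliminaries

*Notation:* We write $[a;b]$ and $[a;b)$ for integer intervals, $\|\cdot\|$ for the infinity norm, and $r_+=\max\{r,0\}$. The unit vector with index $u$ is $\mathbf e_u$, and $\mathbf 1$ is the all-ones vector. The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_{\ge0}$.

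The class $\mathrm{NSPACE}(s(k))$ contains the sets of positive integers $k$, given in binary, that a nondeterministic Turing machine accepts in space $O(s(k))$. For the bounds $\log k$ and $k^c$ with $c>0$ rational, these classes are closed under complement, and $\mathrm{NSPACE}(k^c)$ increases strictly with $c$ [17].

### A. Networks of Switched Systems

**Definition 1.** A *network* consists of $N$ subsystems
$$x_i(t+1)=f_{i,p_i(t)}(x_i(t),w_i(t)),$$
with bounded invariant state sets $\mathbb X_i$ and finite mode sets $P_i$. Subsystem $i$ has output map $h_i=(h_{ij})_j$ and internal input $w_i=(h_{ji}(x_j))_{j\in\mathcal N_i}$, where $\mathcal N_i$ is its set of neighbors. The intruder observes $y=(h_{ii}(x_i))_i$. The initial and secret sets are $\mathbb X_0=\prod_i\mathbb X_{0_i}$ and $\mathbb X_s=\prod_i\mathbb X_{s_i}$, with $\mathbb X_0\cap\mathbb X_s$ and $\mathbb X_0\setminus\mathbb X_s$ nonempty.

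An *instant* of $p_i$ is a time $t\ge1$ with $p_i(t)\ne p_i(t-1)$. The signal $p_i$ is *$k$-admissible* if its first instant is at least $k$ and consecutive instants are at least $k$ apart. A signal $p$ with values in $P=\prod_iP_i$ is $k$-admissible if each component is. These are the signals generated by the transition systems of [1].

The following hypotheses, taken from [1], are in force throughout.

**Assumption 2.** There are functions $V_{ip}$, functions $\underline\alpha_{ip},\overline\alpha_{ip},\rho_{ip},\alpha_i\in\mathcal K_\infty$, and constants $\kappa_{ip}\in(0,1)$, $\mu_i\ge1$ such that, for all $p,q\in P_i$ and all arguments,
$$\begin{aligned}
&\underline\alpha_{ip}(\|x-\hat x\|)\le V_{ip}(x,\hat x)\le\overline\alpha_{ip}(\|x-\hat x\|),\\
&V_{ip}(f_{ip}(x,w),f_{ip}(\hat x,\hat w))\le\kappa_{ip}V_{ip}(x,\hat x)+\rho_{ip}(\|w-\hat w\|),\\
&\alpha_i(\|h_i(x)-h_i(\hat x)\|)\le V_{ip}(x,\hat x)\le\mu_iV_{iq}(x,\hat x).
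\end{aligned}$$
There are also $\beta>1$ and an integer $k_0\ge1$ with $\mu_i\le\kappa_{ip}^{-(k_0-1)/\beta}$ for all $i,p$. Put
$$\kappa_i=\max_p\kappa_{ip}^{1-1/\beta},\qquad \rho_i=\max_p\kappa_{ip}^{-k_0/\beta}\rho_{ip},\qquad \gamma_{ij}=(1-\kappa_i)^{-1}\rho_i\circ\alpha_j^{-1}\quad(j\in\mathcal N_i).$$
The composition of the $\gamma_{ij}$ along every cycle is smaller than the identity on $\mathbb R_{>0}$.

### B. Opacity Levels

A run is *secret* if it starts in $\mathbb X_0\cap\mathbb X_s$. It is a *cover* if it starts in $\mathbb X_0\setminus\mathbb X_s$.

**Definition 3.** Let
$$\delta^*(k,l)=\sup_{y}\ \sup_{T}\ \inf_{\bar y}\ \max_{t\in[0;T]}\|y(t)-\bar y(t)\|,$$
where $y$ ranges over outputs of $k$-admissible secret runs and $\bar y$ over outputs of $l$-admissible covers. The *opacity level* is $\delta^*(k)=\delta^*(k,k)$.

With dwell time $k$, the network is $\delta$-approximate initial-state opaque in the sense of [1], [2] if $\delta>\delta^*(k)$, and it is not if $\delta<\delta^*(k)$. If $\mathbb X_0$ is finite, it is also opaque for $\delta=\delta^*(k)$.

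**Definition 4.** A set $L$ of positive integers is a *dwell-time spectrum* of the network if there are $\delta_1<\delta_2$ such that, for all $k\ge k_0$,
$$k\in L\Rightarrow\delta^*(k)\le\delta_1,\qquad k\notin L\Rightarrow\delta^*(k)\ge\delta_2 .$$

The gap ensures that a spectrum does not depend on borderline comparisons of real numbers.

## III. Opacity-Preserving Retiming

We first show that the recent modes almost determine the output.

**Lemma 5.** There is a sequence $\varepsilon(R)\to0$ with the following property. If two $k_0$-admissible runs use the same mode word on $[t-R;t)$ and $[t'-R;t')$, respectively, then $\|y(t)-y'(t')\|\le\varepsilon(R)$.

*Proof.* Extend the common word by repeating its last mode. Attach to component $i$ a counter $l$ that starts at $k_0-1$, is reset to $0$ at each instant, and otherwise increases until it reaches $k_0-1$. Every switch then occurs from the value $k_0-1$.

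Along the two runs, let $W_i=\kappa_{ip}^{-l/\beta}V_{ip}(x_i,x_i')$, where $p$ is the current mode. The next value satisfies $W_i^+\le\kappa_{ip}^{-(l+1)/\beta}V_{ip}(x_i^+,x_i'^+)$; at a switch this uses the bound on $\mu_i$. Hence
$$W_i^+\le\kappa_iW_i+(1-\kappa_i)\max_{j\in\mathcal N_i}\gamma_{ij}(W_j),$$
with an empty maximum equal to zero.

Let $M_i(R)$ be the supremum of $W_i$ after at least $R$ common steps. It is finite and nonincreasing in $R$. The limits $M_i$ satisfy $M_i\le\max_j\gamma_{ij}(M_j)$. If one of them were positive, following maximizing indices would produce a cycle violating Assumption 2. Thus $\varepsilon(R)=\max_i\alpha_i^{-1}(M_i(R))$ tends to zero. ∎

From now on, $\varepsilon$ is any sequence with this property. Fix $R\ge1$. For each mode word $\omega$ of length $R$, let $\Phi(\omega)$ be the output of some $k_0$-admissible run just after using $\omega$, or $0$ if no such run exists. The *truncated output* is
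$$z(t)=y(t)\quad(t<R),\qquad z(t)=\Phi(p(t-R),\dots,p(t-1))\quad(t\ge R).$$
Define $\delta_R$ as in Definition 3, with $z$ in place of $y$. For $k,l\ge k_0$,
$$|\delta^*(k,l)-\delta_R(k,l)|\le2\varepsilon(R).\tag{1}$$

Suppose that $k,l\ge R$, and fix a secret run. For an initial mode $q$, let $J_0(q)$ be the infimum of $\max_{t<R}\|z(t)-\bar z(t)\|$ over covers starting in mode $q$. The *cost* of a cover signal $\bar p$ is
$$\max\Big\{J_0(\bar p(0)),\ \sup_{t\ge R}\|z(t)-\bar z(t)\|\Big\}.$$
Costs over finite and infinite horizons take finitely many values. By König's lemma, $\delta_R(k,l)$ is therefore the supremum, over secret runs, of the least cost of an infinite cover signal.

Given two signals, a sequence of *marks* is a sequence $0=t_0<t_1<\cdots$ containing all instants of both. The intervals $[t_j;t_{j+1})$ are its *gaps*.

**Lemma 6.** Change the lengths of some gaps longer than $R$ to other lengths greater than $R$, keeping the initial states and the modes on each gap. Then the set $\{(z(t),\bar z(t)):t\ge0\}$ is unchanged.

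*Proof.* In a gap longer than $R$, both signals are constant on $[t_j;t_j+R]$. Inserting a copy of time $t_j+R$ repeats the pair of truncated outputs at that time and shifts the later pairs by one step. Both timings arise by such insertions from the timing in which all these gaps have length $R+1$. ∎

## IV. Verification Across Dwell Times

For a single switching signal, the opacity level settles.

**Theorem 7.** Suppose that $N=1$, or more generally that all subsystems are driven by one common switching signal. Then, for $k'\ge k\ge\max\{k_0,4\}$,
$$|\delta^*(k')-\delta^*(k)|\le4\,\varepsilon(\lfloor k/2\rfloor-1).$$
In particular, $\delta^*(k)$ converges, and every dwell-time spectrum is finite or cofinite.

*Proof.* By (1), it suffices to prove $\delta_R(k')\le\delta_R(k)$ for all $k,k'\ge2R+2$, in either order.

Take a $k'$-admissible secret signal $p'$. Choose $0=t_0<t_1<\cdots$ containing its instants, with $t_{j+1}-t_j\ge k'$. Let $p$ use on the period $[jk;(j+1)k)$ the mode that $p'$ uses on $[t_j;t_{j+1})$. Take a $k$-admissible cover signal for $p$ of cost at most $\delta_R(k)$. Each period contains at most one cover instant $jk+r$.

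Give every period length $k'$, and move this instant to $jk'+\psi(r)$, where
$$\psi(r)=\begin{cases}r,&r\le R,\\ R+1,&R<r<k-R,\\ k'-k+r,&r\ge k-R.\end{cases}$$
Use the period boundaries and cover instants as marks. Each gap either keeps its length or is longer than $R$ both before and after the change.

The new cover is $k'$-admissible. Indeed, instants in adjacent periods have residues $r\le r'$, and $\psi$ is nondecreasing. Instants in nonadjacent periods are more than $k'$ apart, and the first period has none.

Each period now has a gap of length at least $k'/2>R$. Lengthen it by $t_{j+1}-t_j-k'$. This restores $p'$ and keeps the cover admissible. By Lemma 6, the cost is unchanged. ∎

For independent signals, a one-sided bound remains valid if the covers are tested with a slightly longer dwell time.

**Theorem 8.** Let $R\ge1$, $G=(N+1)(R+1)$ and $\Delta=3N(G+1)$. For all $k\ge k_1\ge\max\{k_0,\Delta\}$,
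$$\delta^*(k)\le\delta^*(k_1,k_1+\Delta)+4\varepsilon(R).$$

*Proof.* Put $\nu=k/k_1$ and $F(h)=h+(\nu-1)(h-G)_+$. Take a $k$-admissible secret signal. Mark $0$ and its instants. If these are finitely many, add a mark every $k$ steps after the last. Any $k$ consecutive times contain at most $N$ marks.

Replace each gap length $g$ by $g'=\lceil F^{-1}(g)\rceil$. Then $g/\nu\le g'\le g$, and $g'<g$ implies $g'>G$. The compressed signal is $k_1$-admissible, and any $k_1$ consecutive times contain at most $N$ of its marks. Choose a $(k_1+\Delta)$-admissible cover signal for it, of cost at most $\delta_R(k_1,k_1+\Delta)$.

The cover instants cut each compressed gap into pieces. Expand a piece of length $h$ to length
$$\hat h=h+\lfloor(\nu-1)(h-G-1)_+\rfloor\ \ge\ \nu(h-G-1).$$
Summing over one gap gives $\sum\hat h\le F(g'-1)+1<g+1$, so $\sum\hat h\le g$. If the sum is less than $g$, then $g'>G$. The first $G$ times of the compressed gap contain at most $N$ cover instants, so some piece has $h>R$. Add the deficit to that piece. This restores the secret signal and, by Lemma 6, preserves the cost.

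It remains to check admissibility. Let $s<s'$ be consecutive instants of one component of the unexpanded cover, or $0$ and its first instant. The interval $[s;s+k_1+\Delta)$ contains at most $2N$ secret marks and $N$ cover instants. The at most $3N$ pieces that start in it lie between $s$ and $s'$ and have total length at least $k_1+\Delta$. After expansion, their total length is at least
$$\nu\big(k_1+\Delta-3N(G+1)\big)=k.$$
Thus $\delta_R(k)\le\delta_R(k_1,k_1+\Delta)$, and (1) completes the proof. ∎

We next consider verification without a timing margin. For a fixed network and precision, the symbolic model of [1] has $\Theta(k^N)$ states, and a subset construction stores that many bits. One factor of $k$ can be saved.

**Theorem 9.** Fix a network with $N\ge2$ and numbers $\delta_1<\delta_2$. Some set in $\mathrm{NSPACE}(k^{N-1})$ contains every $k\ge k_0$ with $\delta^*(k)\le\delta_1$ and no $k\ge k_0$ with $\delta^*(k)\ge\delta_2$.

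*Proof.* Choose $R$ with $4\varepsilon(R)<\delta_2-\delta_1$, and put $\delta=(\delta_1+\delta_2)/2$. By (1) and closure under complement, it suffices to recognize the $k>R$ with $\delta_R(k)>\delta$.

The machine stores two finite tables, both independent of $k$. The first lists the pairs of words with $\|\Phi(\omega)-\Phi(\bar\omega)\|\le\delta$. The second lists the pairs $(p(0),\{q:J_0(q)\le\delta\})$ that arise from secret runs.

It guesses an entry of the second table and then a $k$-admissible secret signal, step by step. The *counter vector* of a cover records, for each component, the time since its last instant (or since time $0$), capped at $k-1$. For each word $\omega$ of $R+1$ modes, the machine maintains a set $S_\omega\subseteq[0;k-1]^N$. This set is the downward closure of the counter vectors of the covers that currently end in $\omega$ and have cost at most $\delta$ so far.

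A switch enabled at one counter vector is enabled at every larger one, and counter updates are monotone. Hence the new sets are the downward closures of the successors of the old sets that pass the first table. The machine accepts when all sets are empty. This can happen exactly when $\delta_R(k)>\delta$.

Fixing $N-2$ coordinates of $S_\omega$ leaves a downward closed subset of a $k\times k$ grid, whose boundary is a lattice path of $2k$ steps. Thus $S_\omega$ occupies $2k^{N-1}$ bits. An update can be computed by scanning the grid, using a second copy of the sets and $O(\log k)$ further bits. ∎

## V. Construction of Networks with Prescribed Spectra

We now prove the converse of Theorem 9. A secret run will spell out a purported computation, and a cover will exist when the computation contains an error. The cover detects errors using its switching phases. A component that must switch once in each period of length $k$ can postpone its phase but cannot advance it, so its phase is a nondecreasing pointer into $[0;k-1]$.

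### A. Token Machines and Pointer Automata

**Definition 10.** A *token machine* has $D\ge2$ counters, finite sets of control states and memory symbols, and finitely many instructions. An instruction $I$ specifies a state, a next state, a symbol read, a symbol written, a set $Z(I)\subseteq[1;D]$, and a move $m(I)\in\{-1,0,1\}^D$ with coordinate sum zero. The machine *accepts* $k$ if there is a sequence $(I_1,c^1),\dots,(I_n,c^n)$, with $n\ge1$ and $c^j\in[0;k-1]^D$, such that:

- **(M1)** The instructions form a path from the initial state to an accepting state, $Z(I_j)=\{i:c^j_i=0\}$, and $c^1=c^n=(0,\dots,0,k-1)$.
- **(M2)** $c^{j+1}=c^j+m(I_j)$ for $j<n$.
- **(M3)** If $j<j'$ are consecutive visits to the same vector, then $I_{j'}$ reads the symbol written by $I_j$.

The machine is *memoryless* if it has only one memory symbol.

Thus $k-1$ tokens move among the counters, and each distribution of the tokens addresses a memory cell whose initial content is arbitrary.

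**Lemma 11.** For $N\ge2$, every set in $\mathrm{NSPACE}(k^{N-1})$ is accepted by a token machine with $N$ counters. Every set in $\mathrm{NSPACE}(\log k)$ is accepted by a memoryless token machine. Both constructions are effective, given a Turing machine and its space bound.

*Proof.* With $N$ counters there are $\binom{k+N-2}{N-1}\ge k^{N-1}/(N-1)!$ cells. Order them lexicographically by $(c_{N-1},\dots,c_1)$. Zero tests recognize the first and last cells. The neighboring cells are reached as follows, leaving the cells passed on the way unchanged.

- *Successor.* If $c_N>0$, move a token from counter $N$ to counter $1$. Otherwise take the least $i$ with $c_i>0$, move one token from $i$ to $i+1$, and move the rest of counter $i$ to $N$.
- *Predecessor.* Take the least $i<N$ with $c_i>0$ and move a token from $i$ to $N$. If $i>1$, then move all of counter $N$ to $i-1$.

The cells therefore form a linear tape, which the machine first erases. The first $k$ cells are those with $c_2=\dots=c_{N-1}=0$, so $k$ is available in unary. A larger alphabet absorbs the constant in the space bound. After simulating the Turing machine, the token machine returns all tokens to counter $N$.

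The second claim is the usual simulation of a tape by counters [18]. Divide a tape of $O(\log k)$ bits into boundedly many segments of at most $\frac12\log_2k$ bits. Store the parts of each segment on either side of its head position as numbers, and manipulate them by doubling, halving and parity tests. This needs $O(\sqrt k)$ tokens. Repeated halving of the initial counter produces the binary input, and for large $k$ the first halving frees enough tokens for the simulation. The remaining finitely many $k$ are handled in the finite control. ∎

Let $\Lambda$ be a finite alphabet whose letters may carry the labels *zero* and *full*. A *$k$-word* is a nonempty sequence of pairs $(\lambda_j,\varphi_j)\in\Lambda\times[0;k-1]$ in which $\lambda_j$ is labeled zero exactly when $\varphi_j=0$, and full exactly when $\varphi_j=k-1$. Define
$$\theta(r,\varphi)=\min\{3,(r-\varphi+1)_+\}.$$

**Definition 12.** A *$d$-pointer automaton* is a complete deterministic finite automaton over $\Lambda\times[0;3]^d$. It *refutes* a $k$-word if there are vectors $r^1\le r^2\le\cdots$ in $[0;k-1]^d$, ordered componentwise, such that it accepts the word with letters
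$$\big(\lambda_j,\theta(r_1^j,\varphi_j),\dots,\theta(r_d^j,\varphi_j)\big).$$

**Lemma 13.** From a token machine with $D$ counters one can construct a $D$-pointer automaton that, for each $k$, refutes all $k$-words if and only if the machine does not accept $k$. For a memoryless machine, one pointer suffices.

*Proof.* Encode $(I_j,c^j)$ by a group of $D$ suitably labeled letters $(I_j,i)$, $i\in[1;D]$, with data $c_i^j$. Call a group *matched* if, for every $i$, pointer $i$ reports $\theta=1$ at the $i$-th letter, that is, equals its datum. The automaton accepts when one of the following regular conditions holds.

- **(R1)** The letters do not form such groups, or the instructions and labels violate (M1).
- **(R2)** For some $i,j$, pointer $1$ reports $\theta\ge m_i(I_j)+2$ at the $i$-th letter of group $j$, and $\theta\le1$ at the $i$-th letter of group $j+1$.
- **(R3)** Groups $j<j'$ are matched, no group between them is matched, and $I_{j'}$ does not read the symbol written by $I_j$.

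Consider a word encoding an accepting computation. Condition (R1) fails. Since pointers never decrease, (R2) would give $c_i^{j+1}\ge c_i^j+m_i(I_j)+1$, contrary to (M2).

Under (R3), monotonicity gives $c^j\le c^{j'}$. Both vectors have sum $k-1$, so they are equal. Pointer $i$ is then constant between the $i$-th letters of these two groups. An intermediate group is therefore matched exactly when its vector is $c^j$. Hence $j$ and $j'$ are consecutive visits, contrary to (M3). The word is not refuted.

Conversely, suppose that a $k$-word is not refuted. It is well formed and satisfies (M1). If $c_i^{j+1}>c_i^j+m_i(I_j)$, the constant pointer $r_1=c_i^{j+1}$ triggers (R2). Thus $c^{j+1}\le c^j+m(I_j)$ for all $j<n$. The moves have sum zero and $c^1=c^n$, so all these inequalities are equalities, which proves (M2). A violation of (M3) at a vector $c$ would trigger (R3) with constant pointers $r=c$. So the machine accepts $k$.

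For a memoryless machine, omit (R3). ∎

### B. Encoding by Switching Signals

Fix $N\ge2$ and a $d$-pointer automaton with initial state $q_0$ and transition set $E$. The *window* of a signal $a$ at time $t\ge1$ is
$$(a'',a',a)=(a(t-2),a(t-1),a(t)),\qquad a(-1):=a(0).$$

The *source modes* form the set $A=\prod_iA_i$, where
$$A_1=\{\triangleright,\triangleleft,\blacksquare\}\cup(\Lambda\times\{0,1\}\times\{0,1,2\}),\qquad A_2=\{0,1,\blacksquare\},\qquad A_i=\{0,\blacksquare\}\quad(i\ge3).$$
Put $a^0=(\triangleright,0,\dots,0)$ and $a^\blacksquare=(\blacksquare,\dots,\blacksquare)$. A window is *legal* if it lies in $A^3$, has $a_1'\ne\blacksquare$, and satisfies the following rules.

- **(S1)** Any change $a_1'\to a_1$ is one of
$$\triangleright\to(\lambda,1,0),\qquad(\lambda,\pi,0)\to(\lambda,\pi,1),\qquad(\lambda,\pi,1)\to(\lambda,\pi,2),$$
$$(\lambda,\pi,2)\to(\lambda',1-\pi,0),\qquad(\lambda,\pi,2)\to\triangleleft,\qquad\triangleleft\to\blacksquare .$$
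- **(S2)** If $a_1=\blacksquare$, then $a=a^\blacksquare$. Otherwise $a_i=a_i'$ for $i\ge3$, and $a_2\ne a_2'$ only if $a_1=(\lambda,a_2,1)$ for some $\lambda$.
- **(S3)** At a change $(\lambda,\pi,0)\to(\lambda,\pi,1)$, we have $a_2=\pi$ exactly when $\lambda$ is labeled zero.
- **(S4)** At a change $(\lambda,\pi,1)\to(\lambda,\pi,2)$, we have $a_2'=\pi$, and $a_2''\ne\pi$ exactly when $\lambda$ is labeled full.

A *transcript* for $k$ is a signal $a$ on $[0;T]$ with $a(0)=a^0$, $a(T)=a^\blacksquare$, only legal windows, and $k$-admissible first component.

Between its phases $\triangleright$ and $\triangleleft$, a transcript consists of *blocks* $j=1,\dots,n$. Block $j$ starts at a time $\tau_j$, carries a letter $\lambda_j$ and the parity $\pi=j\bmod2$, and has three periods, each of length at least $k$. Within the block, $a_2$ switches exactly once, from $1-\pi$ to $\pi$, during the middle period. In particular, all components of a transcript are $k$-admissible.

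The transcript is *regular* if all blocks have length $3k$. Then $a_2$ switches in block $j$ at a time $\tau_j+k+\varphi_j$, and by (S3) and (S4) the pairs $(\lambda_j,\varphi_j)$ form a $k$-word. Every $k$-word is encoded by a regular transcript.

The *visible part* of $a\in A$ is $v=(v_1,v_2)$, where $v_1$ is $a_1$ with its period index deleted and $v_2=a_2$. Let $\mathcal V$ be the set of visible parts. Along a transcript, $v$ is $k$-admissible even when regarded as a single signal.

Next put $B=\{q_0,\top\}\cup(E\times\{0,1\}\times\{0,1,2\})$. A window $(v'',v',v)\in\mathcal V^3$ *permits* a pair $(b',b)\in B^d\times B^d$ if the following rules hold.

- **(C1)** A change $b_i'\to b_i$ occurs only if $v_1$ has the form $(\lambda,\pi)$. With this $\lambda$ and $\pi$, the change must be one of:
  - $q_0\to(e,\pi,0)$ or $(e',1-\pi,2)\to(e,\pi,0)$, where $e$ reads $\lambda$ and starts at $q_0$ or at the target of $e'$, respectively;
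  - $(e,\pi,0)\to(e,\pi,1)$, where the $i$-th $\theta$-value read by $e$ is the number of entries equal to $\pi$ in $(v_2'',v_2',v_2)$;
  - $(e,\pi,1)\to(e,\pi,2)$ or $(e,\pi,2)\to\top$.
- **(C2)** If $v_1'=(\lambda,\pi)\ne v_1$, then all components of $b'$ have the same value, which is $\top$ or of the form $(e,\pi,2)$.

A vector in $B^d$ is *final* if its components all equal $\top$, or all equal one $(e,\pi,2)$ such that $e$ has an accepting target.

A *checker* for a transcript is a signal $b:[0;T)\to B^d$ that starts at $(q_0,\dots,q_0)$ and ends in a final vector. Each of its steps must be permitted by the current visible window, and consecutive instants of each component must be at least $k$ apart. A checker switches only inside blocks. It is therefore $k$-admissible, and its last instant is at least $k$ before $T$.

**Lemma 14.** Every irregular transcript has a checker. A regular transcript has a checker if and only if the automaton refutes its $k$-word.

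*Proof.* For an irregular transcript, let all components switch at $\tau_j$, $\tau_j+k$ and $\tau_j+2k$. In each block, choose the transition whose $\theta$-values all equal the count in (C1) at time $\tau_j+k$. It exists because the automaton is complete. In the first block longer than $3k$, also switch to $\top$ at $\tau_j+3k$, and stay there.

Now take a checker for a regular transcript. A block has no room for four switches of one component. By induction using (C1) and (C2), each component makes exactly three switches per block and never reaches $\top$. The components agree on a sequence of transitions, which is an accepting run reading the letters $\lambda_j$.

The middle switch of component $i$ in block $j$ occurs at $\tau_j+k+r_i^j$ for some $r_i^j\in[0;k-1]$. Its next middle switch is at least $3k$ later, so $r_i^{j+1}\ge r_i^j$. On $[\tau_j-1;\tau_j+3k)$, we have $v_2(t)=\pi$ exactly when $t\ge\tau_j+k+\varphi_j$. The count in (C1) is thus $\theta(r_i^j,\varphi_j)$, and the word is refuted.

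Conversely, given refuting pointers, follow the accepting run and let component $i$ switch at $\tau_j+r_i^j$, $\tau_j+k+r_i^j$ and $\tau_j+2k+r_i^j$. This is a checker. ∎

### C. Affine Cascades

For $\kappa\in(0,1)$, an *affine $\kappa$-cascade* is a network with affine modes, linear outputs and rational data, in which subsystem $i$ reads only subsystem $i-1$ and
$$\|f_{ip}(x,w)-f_{ip}(\hat x,\hat w)\|\le\kappa\max\{\|x-\hat x\|,\|w-\hat w\|\}.\tag{2}$$
Its graph has no cycle, so it satisfies Assumption 2 with $V_{ip}=\|x-\hat x\|$, $\mu_i=1$ and $k_0=1$. Up to a time shift, such cascades can output any function of the current window.

**Proposition 15.** Let $\kappa\in(0,1)$ be rational, and let $H_0:\{\mathrm{sec},\mathrm{pub}\}\times P\to\mathbb Z^q$ and $H:P^3\to\mathbb Z^q$ be arbitrary maps. There is an affine $\kappa$-cascade with one secret initial state $\mathrm{sec}$ and one non-secret initial state $\mathrm{pub}$ that behaves as follows. Put $\tilde p_i(t)=p_i(t+3i-3)$ for $t\ge0$. From initial state $\sigma$, the output is zero before time $3N-2$, and
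$$y(3N-2)=H_0(\sigma,\tilde p(0)),\qquad y(t+3N-2)=H(\text{window of }\tilde p\text{ at }t)\quad(t\ge1).$$

*Proof.* Index the unit vectors of subsystem $i$ by $P_i$, adding the indices $\mathrm{sec}$ and $\mathrm{pub}$ when $i=1$. Its state $(\xi_{i1},\xi_{i2},\xi_{i3})$ has entries in $[-1,1]$ and evolves in mode $p$ by
$$\xi_{i1}^+=\kappa\,w_i\otimes\mathbf e_p,\qquad \xi_{i2}^+=\kappa\,\xi_{i1}\otimes\mathbf e_p,\qquad \xi_{i3}^+=\kappa\,\xi_{i2}\otimes\mathbf e_p .$$
Here $w_1$ is the constant $1$, and $w_i=\xi_{i-1,3}$ for $i\ge2$. These modes are affine and satisfy (2). In initial state $\sigma$, set $\xi_{11}=\kappa\mathbf e_\sigma$, $\xi_{12}=\kappa^2\mathbf e_\sigma\otimes\mathbf e_\sigma$, and all other entries to zero. The secret set constrains only subsystem $1$.

By induction on $i$, $\xi_{i3}$ vanishes before time $3i-2$. For $t\ge0$, the vector $\kappa^{-3i}\xi_{i3}(t+3i-2)$ is the unit vector indexed by the triples
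$$\big(p_j(t+3j-5),\,p_j(t+3j-4),\,p_j(t+3j-3)\big),\qquad j\in[1;i],$$
where $p_1(-2)$ and $p_1(-1)$ are read as $\sigma$.

For $i=N$, this index shows whether $t=0$, $t=1$ or $t\ge2$. It determines $(\sigma,\tilde p(0))$ in the first case and the window of $\tilde p$ in the other two. Take $y=C\xi_{N3}$, where each column of $C$ is $\kappa^{-3N}$ times the required output. ∎

Below we work with the shifted signals, drop the tilde, and ignore the common output delay. A signal is *feasible* if it is the shift of a $k$-admissible signal. In a feasible signal, the first component is $k$-admissible and consecutive instants of every component are at least $k$ apart. Prepending copies of the initial modes shows two further facts. Every $k$-admissible signal is feasible. So is every signal whose instants are, componentwise, among those of a feasible signal.

### D. The Output Map

Since any mode can follow any other, the rules of Section V-B must be enforced by the output. Secret runs that break the rules must still have covers. For this purpose we introduce a *tagged* copy of every element of $A_i\setminus\{\blacksquare\}$.

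We use two variants, with different sets $\mathcal C$ of *checker modes*:

- **(I)** $N=d\ge2$ and $\mathcal C=B^d$. The initial checker mode is $(q_0,\dots,q_0)$.
- **(II)** $N=d+1$ and $\mathcal C=\mathcal V\times B^d$. The initial checker mode is $((\triangleright,0),q_0,\dots,q_0)$.

Let $P_i$ be the disjoint union of $A_i$, its tagged copies, and the $i$-th factor of $\mathcal C$. Output coordinates are indexed by $\mathcal V^3\cup\{\mathrm{end}\}$. Put $o_u=\mathbf 1-2\mathbf e_u$.

Set $H_0(\sigma,p)=-\mathbf 1$ in three cases: $p$ is the initial checker mode; $p$ is $a^0$ with exactly one component tagged; or $(\sigma,p)=(\mathrm{sec},a^0)$. Otherwise set $H_0=\mathbf 1$.

Set $H(p'',p',p)=\mathbf 1$, except in the following cases.

- **(H1)** Erasing tags gives a legal window, and no component is tagged in $p'$ but untagged in $p$. Then $H=o_{\mathrm{end}}$ if $p=a^\blacksquare$. Otherwise $H=o_u$, where $u$ is the visible part of the erased window.
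- **(H2)** We have $p'\in\mathcal C$ with final $B^d$-part, and $p=a^\blacksquare$. Then $H=o_{\mathrm{end}}$.
- **(H3)** All three entries lie in $\mathcal C$. Let $b',b$ be the $B^d$-parts of $p',p$. In variant (I), $H=\mathbf 1-\sum\mathbf e_u$, summed over all $u\in\mathcal V^3$ that permit $(b',b)$. In variant (II), $H=o_u$ if the window $u$ of the first component permits $(b',b)$.

**Proposition 16.** Fix $k\ge1$ and apply Proposition 15 to these maps. If the automaton refutes all $k$-words, then $\delta^*(k)\le1$ in variant (I) and $\delta^*(k)=0$ in variant (II). Otherwise $\delta^*(k)=2$.

*Proof.* All outputs have entries in $\{-1,0,1\}$, so $\delta^*(k)\le2$. Suppose first that all $k$-words are refuted, and take a secret run with feasible signal $p$. We construct a cover in each of four exhaustive cases.

*Case 1: $p(0)\ne a^0$.* The cover uses $p$ itself and has the same outputs.

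*Case 2: $p(0)=a^0$ and all windows are legal.* Then $\blacksquare$ never occurs. The cover uses $p$ with component $1$ tagged forever. The outputs agree by (H1).

*Case 3: $p(0)=a^0$, the first window that is not legal is at time $t$, and $p(t-1)\ne a^\blacksquare$.* Some component switches at $t$, since otherwise the window would be legal. If erasing tags makes this window legal, choose a component $i$ that is tagged in $p(t)$. Otherwise choose any component $i$ that switches at $t$. In both cases $t$ is an instant of $p_i$.

The cover uses $p$ with component $i$ tagged on $[0;t)$. This adds no instant, so it is feasible. The outputs agree before $t$. If the erased window at $t$ is legal, the cover loses no tag, and (H1) gives both runs the same output. If it is not legal, both outputs are $\mathbf 1$. At $t+1$ the windows differ only by a tag in their oldest entry, which does not affect $H$. Later windows coincide.

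*Case 4: $p$ begins with a transcript on $[0;T]$.* By Lemma 14 there is a checker $b$. On $[0;T)$ the cover uses $b$ in variant (I) and $(v,b)$ in variant (II). From $T$ on it uses $p$. Its instants before $T$ are at most $T-k$, and all components of $p$ switch at $T$. Hence the cover is $k$-admissible.

At time $0$ both outputs are $-\mathbf 1$. On $[1;T)$, rule (H3) gives distance at most $1$ in variant (I) and equality in variant (II). Both outputs are $o_{\mathrm{end}}$ at $T$ and $\mathbf 1$ at $T+1$. Later windows coincide.

This proves the first assertion. Now suppose that some $k$-word is not refuted. Let the secret run follow a regular transcript for this word and then remain constant. Its outputs on $[0;T]$ are $-\mathbf 1$, then $o_{u(t)}$ for $t\in[1;T)$, and finally $o_{\mathrm{end}}$, where $u(t)$ is the visible window.

Assume that a cover stays at distance less than $2$ on $[0;T]$. Its coordinate $u(t)$ must be nonpositive at each $t\in[1;T)$, and its coordinate $\mathrm{end}$ must be nonpositive at $T$. So it never outputs $\mathbf 1$ on $[0;T]$, and it outputs $o_{\mathrm{end}}$ at $T$ and not earlier. By the definition of $H_0$, it starts either with a tagged component or in the initial checker mode.

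In the first case, induction shows that (H1) applies at every step and that the tag is never lost. The cover therefore cannot reach $a^\blacksquare$ or output $o_{\mathrm{end}}$, a contradiction.

In the second case, induction shows that (H3) applies throughout $[1;T)$. The condition on coordinate $u(t)$ means that $u(t)$ permits the step of the $B^d$-part. At $T$, rule (H2) must apply. Thus the $B^d$-part is a checker, contrary to Lemma 14. Hence $\delta^*(k)=2$. ∎

### E. Characterization of the Spectra

We can now state the main result.

**Theorem 17.** Let $N\ge2$. A set $L$ of positive integers is a dwell-time spectrum of some network of $N$ subsystems satisfying Assumption 2 if and only if
$$L\in\mathrm{NSPACE}(k^{N-1}).$$
Moreover, for every rational $\kappa\in(0,1)$:

(a) If $L\in\mathrm{NSPACE}(k^{N-1})$, some affine $\kappa$-cascade of $N$ subsystems has $\delta^*(k)\le1$ for $k\in L$ and $\delta^*(k)=2$ for $k\notin L$.

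(b) If $L\in\mathrm{NSPACE}(\log k)$, some affine $\kappa$-cascade of two subsystems has $\delta^*(k)=0$ for $k\in L$ and $\delta^*(k)=2$ for $k\notin L$.

These cascades are computable from a Turing machine for $L$ and its space bound.

*Proof.* Necessity follows from Theorem 9, since changing finitely many elements does not affect membership in the class.

For (a), apply Lemma 11 to the complement of $L$. Lemma 13 gives an $N$-pointer automaton that refutes all $k$-words exactly when $k\in L$. Apply variant (I) of Proposition 16. This also proves sufficiency.

For (b), use a memoryless machine, a single pointer, and variant (II). All steps, including complementation [17], are effective. ∎

**Corollary 18.**

(a) Fix $\delta\ge0$ and a rational $\kappa\in(0,1)$. Given an affine $\kappa$-cascade of two subsystems, it is undecidable whether it is $\delta$-approximate initial-state opaque for some dwell time. The same is true of opacity for every dwell time. Opacity for all sufficiently large dwell times is $\Sigma^0_2$-hard, so neither this property nor its negation is semidecidable.

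(b) There is a fixed affine cascade of two subsystems for which deciding $1$-approximate initial-state opacity, given $k$ in binary, is EXPSPACE-complete.

(c) For each $N\ge2$, there is a fixed affine cascade of $N$ subsystems for which no nondeterministic algorithm distinguishes $\delta^*(k)\le1$ from $\delta^*(k)=2$ in space $O(k^c)$ with $c<N-1$.

*Proof.* For a Turing machine $M$ started on the empty tape, consider the set
$$\{k: M\text{ halts within }\lfloor\log_2k\rfloor\text{ steps}\},$$
its complement, and the set
$$\{k: M\text{ prints no output at step }\lfloor\log_2k\rfloor\}.$$
All three are decidable in space $O(\log k)$, effectively in $M$. The first is nonempty exactly when $M$ halts. The second contains every $k$ exactly when $M$ does not halt. The third is cofinite exactly when $M$ prints finitely often, which is a $\Sigma_2^0$-complete property. Apply Theorem 17(b) and multiply the output by an integer greater than $\delta/2$. This proves (a).

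By padding, some EXPSPACE-complete language is decidable in space $O(2^n)$ on words of length $n$. Identifying a word $w$ with the integer whose binary expansion is $1w$ places this language in $\mathrm{NSPACE}(k)$. Theorem 17(a) then gives (b).

For (c), the space hierarchy theorem [17] provides a set in $\mathrm{NSPACE}(k^{N-1})$ that is not accepted in nondeterministic space $o(k^{N-1})$. Apply Theorem 17(a) to it. ∎

**Remark 19.** The cascades are uniform contractions. Small perturbations of their matrices, or replacement of the two initial points by small boxes, therefore change $\delta^*(k)$ by a small amount uniformly in $k$, and the spectra persist. The dimensions and mode sets grow with the simulated machine, and the encoding uses discrete time. No hardness is claimed for scalar, two-mode or continuous-time subsystems.

## VI. Case Study

Consider first the ring from [1],
$$x_i(t+1)=a_{p_i(t)}x_i(t)+0.05\,x_{i-1}(t)+b_{p_i(t)},$$
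with $(a_1,b_1)=(0.05,0.1)$, $(a_2,b_2)=(0.1,0.15)$ and states in $(0,0.6)$. The intruder observes the last subsystem. Under equal modes, state differences contract by a factor of at most $0.15$, so we may take $\varepsilon(R)=0.6\cdot0.15^R$. If the subsystems share one switching signal, Theorem 7 gives
$$|\delta^*(k)-\delta^*(10)|\le2.4\cdot0.15^4<0.0013\qquad(k\ge10)$$
for every ring size. Up to this error, verification at dwell time $10$ covers all slower switching.

For independent signals, take a memoryless token machine with two counters. It moves all tokens to the first counter while recording their parity, moves them back, and accepts when $k$ is even. Lemma 13 and variant (II) of Proposition 16 give a cascade of two contractive affine subsystems with
$$\delta^*(1),\ \delta^*(2),\ \delta^*(3),\ \delta^*(4),\ \ldots\ =\ 0,\ 2,\ 0,\ 2,\ \ldots$$
Hence Theorem 7 fails for two signals, and the margin in Theorem 8 cannot be removed. Since trial division uses space $O(\log k)$, Theorem 17(b) also gives a two-subsystem cascade that is exactly opaque if and only if its dwell time is prime.

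## References

[1] S. Liu, A. Swikir, and M. Zamani, "Compositional verification of initial-state opacity for switched systems," arXiv:2109.12024. Extended version: arXiv:2006.16661.

[2] X. Yin, M. Zamani, and S. Liu, "On approximate opacity of cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] B. Ramasubramanian, R. Cleaveland, and S. I. Marcus, "Opacity for switched linear systems: Notions and characterization," in *Proc. IEEE CDC*, 2017.

[4] A. Girard, G. Pola, and P. Tabuada, "Approximately bisimilar symbolic models for incrementally stable switched systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part I: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[6] T. Masopust and X. Yin, "Complexity of detectability, opacity and A-diagnosability for modular discrete event systems," *Automatica*, vol. 101, 2019.

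[7] F. Cassez, "The dark side of timed opacity," in *Proc. ISA*, 2009.

[8] É. André, S. Dépernet, and E. Lefaucheux, "The bright side of timed opacity," arXiv:2408.12240.

[9] É. André, E. Lefaucheux, and D. Marinho, "Expiring opacity problems in parametric timed automata," arXiv:2403.07647.

[10] D. Bundala and J. Ouaknine, "Advances in parametric real-time reasoning," in *Proc. MFCS*, 2014; S. Göller and M. Hilaire, "Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete," arXiv:2011.07091.

[11] N. Beneš, P. Bezděk, K. G. Larsen, and J. Srba, "Language emptiness of continuous-time parametric timed automata," arXiv:1504.07838.

[12] H. Tan and X. Wang, "Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters," arXiv:2612.39773.

[13] A. R. Meyer and L. J. Stockmeyer, "The equivalence problem for regular expressions with squaring requires exponential space," in *Proc. 13th Symp. Switching and Automata Theory*, 1972.

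[14] R. Alur, T. A. Henzinger, and M. Y. Vardi, "Parametric real-time reasoning," in *Proc. STOC*, 1993.

[15] Ph. Schnoebelen, "Lossy counter machines decidability cheat sheet," in *Proc. Reachability Problems*, 2010.

[16] M. De Wulf, L. Doyen, T. A. Henzinger, and J.-F. Raskin, "Antichains: A new algorithm for checking universality of finite automata," in *Proc. CAV*, 2006.

[17] N. Immerman, "Nondeterministic space is closed under complementation," *SIAM J. Comput.*, vol. 17, 1988; R. Szelepcsényi, "The method of forced enumeration for nondeterministic automata," *Acta Informatica*, vol. 26, 1988.

[18] P. C. Fischer, A. R. Meyer, and A. L. Rosenberg, "Counter machines and counter languages," *Math. Systems Theory*, vol. 2, 1968.
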